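# ON THE FALSE DISCOVERY RATE AND A NEARLY LARGEST SYMMETRIC MONOTONE TEST

Claude

*Autonomous unpublished manuscript*

We ask how much a multiple test can reject if it controls the false discovery rate (FDR) at level $\alpha<1/2$ for independent $p$-values. The competitors are all tests which are symmetric and monotone in the $p$-values. For large $k$ we construct one explicit test, with strict FDR control at level $(1+\varepsilon_k)\alpha$, which has the following property for every number $n>k$ of hypotheses and every data vector. Whenever a competitor makes at least $k$ rejections after the $k$ largest $p$-values have been raised to 1, the new test makes all of these rejections. The excess $\varepsilon_k$ does not depend on $n$ and is asymptotic to $(1+\sqrt\alpha)\sqrt{(\log k)/k}$. We show that this rate and this constant are best possible, and that neither restriction involving $k$ can be dropped at a vanishing cost. The proof attaches a nearly least favorable configuration to each data vector. Under Dirac-uniform configurations, the new test has the same limiting threshold as the asymptotically optimal rejection curve.

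**1. Introduction.** Under independence, the linear step-up (LSU) test of Benjamini and Hochberg [2] has FDR $\alpha n_0/n$ if $n_0$ of $n$ hypotheses are true. Many tests have been designed to use the rest of the level. Examples are the adaptive tests in [4, 6, 21], the step-down test in [10] and the recent uniform improvements in [11, 14]. One would like to know where this process of improvement ends.

Finner, Dickhaus and Roters [7] gave a first answer. Their asymptotically optimal rejection curve (AORC) cannot be uniformly improved, as $n\to\infty$, among stepwise tests based on a fixed rejection curve. Finite sample versions are studied in [8, 12]. However, adaptive tests lie outside this class and can be more powerful [18]. Gao and Roquain [9] recently showed that the min-Storey test, which minimizes Storey's estimate of $n_0$ over its tuning parameter, is nearly optimal within a class of plug-in LSU tests. The optimality results in [13, 19, 22] are of a different kind, since they refer to a given two-group distribution. None of these results bounds the rejections of an arbitrary competitor on the data at hand.

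We give such a bound for all symmetric and monotone tests. Monotonicity is also the restriction under which optimality for the familywise error rate was obtained in [15]. Say that a test $\psi$ *$k$-dominates* a test $\varphi$ if, for every data vector, $\psi$ rejects all hypotheses which $\varphi$ still rejects when the $k$ largest $p$-values are raised to 1, provided that there are at least $k$ of them. Fix $\alpha<1/2$. Our main result is that the smallest level at which one test can $k$-dominate all symmetric monotone tests of level $\alpha$ equals

$$(1.1)\qquad \alpha\Big\{1+\big(1+\sqrt\alpha+o(1)\big)\sqrt{\frac{\log k}{k}}\Big\},\qquad k\to\infty .$$

The upper bound is uniform in $n>k$, and the lower bound is uniform in $n\ge k^2$. Since the comparison holds at every data vector, it needs no model for the alternatives and covers sparse as well as dense signals. The test attaining (1.1) is an enlargement of a min-Storey test, and the enlargement can matter to first order.

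Section 2 contains the assumptions and two lemmas. In Section 3 we motivate and define the new test, and in Section 4 we bound its FDR. Section 5 constructs the nearly least favorable configurations and proves domination. Section 6 gives the lower bound in (1.1) and examines the two restrictions involving $k$. We close with some remarks in Section 7.

**2. Notation and preliminaries.** For $p\in[0,1]^n$ let $N_p(s)=|\{i:p_i\le s\}|$, and let $0=p_{0:n}\le p_{1:n}\le\dots\le p_{n:n}$ be the ordered values. We identify a nonrandomized multiple test $\varphi$ with its rejection set $\varphi(p)\subseteq\{1,\dots,n\}$, assumed measurable in $p$. If $I_0$ is the set of true hypotheses and $n_0=|I_0|$, then

$$\mathrm{FDR}(\varphi)=\mathbb E\Big[\frac{|\varphi(p)\cap I_0|}{|\varphi(p)|\vee1}\Big].$$

The ratio inside the expectation is the false discovery proportion (FDP). We use the following distributional assumptions:

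(I) The $p_i$, $i\in I_0$, are independent of each other and of $(p_i:i\notin I_0)$.

(D1) $P(p_i\le s)\le s$ for all $i\in I_0$ and $s\in[0,1]$.

(D2) The $p_i$, $i\in I_0$, are uniform on $[0,1]$.

A test has *level* $\alpha$ if its FDR is at most $\alpha$ for every $I_0$ and every distribution satisfying (I) and (D2). The assumptions on tests are these:

(T1) Permuting the $p$-values permutes the rejections in the same way (symmetry).

(T2) If $p\le p'$ componentwise, then $\varphi(p)\supseteq\varphi(p')$ (monotonicity).

(T3) If $j\in\varphi(p)$ and $p_i\le p_j$, then $i\in\varphi(p)$ (threshold form).

Let $\mathcal M_\alpha$ be the class of level $\alpha$ tests satisfying (T1) and (T2). All three conditions hold for step-up-down tests and for plug-in LSU tests with a symmetric nondecreasing estimate of $n_0$. We use (T3) only to improve a remainder term.

Throughout, $100\le k<n$ and $0<a\le1/2$, and

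$$\delta_k=\sqrt{(\log k)/k},\qquad \ell_k=(\log k)^{3/8}\ge1.77 .$$

The *trimmed* vector $p^{[k]}$ arises from $p$ by replacing its $k$ largest entries by 1, with ties broken by index. Thus $\psi$ $k$-dominates $\varphi$ if

$$\forall p\in[0,1]^n:\qquad |\varphi(p^{[k]})|\ge k\ \Longrightarrow\ \varphi(p^{[k]})\subseteq\psi(p).$$

For the usual tests, trimming changes nothing except in extreme cases. We have $\varphi(p^{[k]})=\varphi(p)$ for a step-up-down test as soon as it accepts $k$ hypotheses. The same holds for the test in [21] with parameter $\lambda$ as soon as $k$ of the $p$-values exceed $\lambda$.

LEMMA 2.1. *Let $V(s)$ be the number of points in $[0,s]$ among $m$ i.i.d. uniform variables, and let $u,z>0$ and $v\ge mu$. Each of the following inequalities holds for all $s\in[0,1]$ simultaneously with probability at least $1-2e^{-z}$:*

$$(2.1)\qquad V(s)\ge ms-\sqrt{2vz}\,(1\vee s/u),$$

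$$(2.2)\qquad V(s)\le ms+(\sqrt{2vz}+z/3)(1\vee s/u).$$

*Moreover, for $u\le1$,*

$$(2.3)\qquad \mathbb E\sup_{u\le s\le1}\big(V(s)/s-m\big)^2\le 4m/u .$$

PROOF. Assume $m\ge1$. First replace $V$ by a Poisson process $\Pi$ of rate $m$. With $g(\theta)=e^\theta-1-\theta$, the process $\exp\{\theta(\Pi(s)-ms)-msg(\theta)\}$ is a martingale. Let $y$ be the coefficient of $1\vee s/u$ in the inequality considered.

We have $g(\theta)\le\theta^2/2$ for $\theta<0$ and $g(\theta)\le\theta^2/(2-2\theta/3)$ for $0<\theta<3$. Hence some $\theta$ of the appropriate sign satisfies $|\theta|y-vg(\theta)\ge z$. Since $ms\le v(1\vee s/u)$, the martingale is at least $e^z$ wherever the inequality fails. So failure has probability at most $e^{-z}$.

Given $\Pi(1)=l$, the process counts $l$ i.i.d. uniforms, and the probability of failure is monotone in $l$. As $m$ is a median of $\Pi(1)$, the first assertion follows. Finally, (2.3) is Doob's inequality for the reverse martingale $V(s)/s$. □

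The next fact is taken from [5].

LEMMA 2.2. *If $U$ is uniform and $T:[0,1]\to[0,1]$ is nonincreasing, then $\mathbb E[\mathbf 1_{\{U\le T(U)\}}/T(U)]\le1$, where $0/0=0$.*

PROOF. Let $u^*=\sup\{u:u\le T(u)\}$. The integrand vanishes for $U>u^*$ and is at most $1/u^*$ for $U<u^*$. □

**3. Heuristic derivation of the envelope test.** For the moment we ignore fluctuations, so that $m$ true hypotheses place exactly $ms$ of their $p$-values in $[0,s]$. Given data $p$, we look for a configuration whose ordered $p$-values lie below those of $p$ and whose FDP is as large as possible.

The first requirement forces $m(1-s)\le n-N_p(s)$ for all $s$, and we take the largest such $m$. The false hypotheses must then supply at least $S(t)=\max_{s\le t}(N_p(s)-ms)$ points in $[0,t]$, and we let them supply no more. A monotone test with threshold $t_0$ at $p$ has some threshold $t\ge t_0$ in this configuration. Its FDP there is $mt/(mt+S(t))$. Hence $t_0$ should not exceed the largest $t$ with $(1-\alpha)mt\le\alpha S(t)$.

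This suggests the following definitions. Put

$$(3.1)\qquad \hat m=\hat m_k(p)=\inf_{0\le s<1}\frac{k\vee(n-N_p(s))}{1-s}=\min_{0\le j\le n-k}\frac{n-j}{1-p_{j:n}}\ \in[k,n]$$

and $S_p(t)=\max_{0\le s\le t}(N_p(s)-\hat ms)$. Define

$$t^L=\max\{t\in[0,1]:\hat mt\le aN_p(t)\},\qquad t^E=\max\{t\in[0,1]:(1-a)\hat mt\le aS_p(t)\}.$$

Then $t^L\le t^E$. The *envelope test* $\varphi^E_a$ rejects all hypotheses with $p_i\le T$, where

$$T=\begin{cases}t^E,& N_p(t^E)\ge k,\\ t^L,&\text{otherwise.}\end{cases}$$

Lowering a $p$-value cannot decrease $N_p$ or increase $\hat m$. Therefore $T$ is nonincreasing in $p$, and $\varphi_a^E$ satisfies (T1)–(T3). The test requires only sorting, because

$$t^E=1\wedge\max\Big\{\frac{a(j-\hat mp_{j:n})}{(1-a)\hat m}:\ 0\le j\le n,\ p_{j:n}\le \frac{aj}{\hat m}\Big\}.$$

REMARK 3.1. The estimate (3.1) is a variant of the min-Storey estimate of [9] and is related to the lowest slope estimate of [3]. The threshold $t^L$ is that of the corresponding plug-in LSU test. Running maxima like $S_p$ were used in [17] to obtain confidence bounds for the number of true discoveries.

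EXAMPLE 3.1 (Limiting thresholds). For a distribution function $F$ on $[0,1]$ let $\zeta_F=\inf_{s<1}(1-F(s))/(1-s)$ and

$$(3.2)\qquad t_F=\max\Big\{t\in[0,1]:(1-\alpha)\zeta_Ft\le\alpha\max_{s\le t}\big(F(s)-\zeta_Fs\big)\Big\}.$$

This is the population version of $t^E$.

(i) In the Dirac-uniform model, where all $p$-values of false hypotheses are 0, we have $F(s)=1-\zeta+\zeta s$. For $\alpha<\zeta<1$ we get $t_F=\alpha(1-\zeta)/((1-\alpha)\zeta)$. This is the point at which $F$ crosses the AORC $f_\alpha(t)=t/(t(1-\alpha)+\alpha)$.

(ii) If $F$ is concave, then $t_F=\max\{t:\zeta_Ft\le\alpha F(t)\}$. A crossing point $t\in(0,1)$ of $F$ and $f_\alpha$ satisfies $t(1-F(t))/(1-t)=\alpha F(t)$. Hence $t<t_F$ unless $F$ is linear on $[t,1]$.

(iii) Let $F(s)=w+ds$ on $[0,1)$, where $0<w<1-\alpha$ and $0<d<1-w$. Then $t_F=\alpha w/((1-\alpha)(1-w))$. The population version of $t^L$ is $\alpha w/(1-w-\alpha d)$, which is strictly smaller.

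**4. Strict FDR control for the envelope test.** The threshold $t^E$ may lie beyond the last crossing point of $N_p$ with the line $\hat mt/a$. The usual bound for plug-in tests therefore does not apply. We show that the true hypotheses nearly make up the shortfall.

THEOREM 4.1. *Let $100\le k<n$ and $0<a\le1/2$. Under (I) and (D1),*

$$\mathrm{FDR}(\varphi_a^E)\le a\big(1+10/\sqrt k\big).$$

PROOF. Assume $n_0\ge1$. Condition on the $p$-values of the false hypotheses, and let $A$ be their counting function. For $i\in I_0$, the quantile transformation represents $p_i$ as a nondecreasing function of a uniform variable $U_i$, with $p_i\ge U_i$ and the $U_i$ independent. Let $V$ count the $U_i$, and put $R=V(T)+A(T)$. Then $N_p\le V+A$, and the FDP is at most $V(T)/(R\vee1)$.

Fix $i\in I_0$. Let $V_i$ count the remaining $n_0-1$ uniforms, and set

$$Y_i=\sup_{s}\frac{|V_i(s)-(n_0-1)s|}{k\vee n_0s},\qquad \rho_i=1\vee\sup_{s<1}\frac{n_0(1-s)}{k\vee(n_0-1-V_i(s))}.$$

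Neither depends on $U_i$. With $\mu=\hat m\wedge n_0$, definition (3.1) gives $n_0/\mu\le\rho_i$. We claim that

$$(4.1)\qquad \mu T/a\le R\,(1+1/k+2Y_i).$$

This is clear if $T=t^L$. Otherwise $R\ge k$, and $(1-a)\mu T\le a(N_p(s)-\mu s)$ for some $s\le T$. In particular $\mu T\le R$, because $a\le1/2$. Since $N_p(s)\le R-(V(T)-V(s))$, we obtain

$$\begin{aligned}\mu T/a&\le N_p(s)+\mu(T-s)\\&\le R+\frac{\mu}{n_0}\big[n_0(T-s)-(V_i(T)-V_i(s))\big]\\&\le R+\frac{\mu}{n_0}\big[1+2Y_i(k\vee n_0T)\big]\le R+1+2Y_iR .\end{aligned}$$

This proves (4.1). Consequently the FDP is at most

$$\frac a{n_0}\sum_{i\in I_0}Z_i\,\frac{\mathbf 1_{\{U_i\le T\}}}{T},\qquad Z_i=\rho_i(1+1/k+2Y_i).$$

Lemma 2.2, applied conditionally on the other uniforms, yields $\mathrm{FDR}\le a\,\mathbb EZ_i$.

It remains to bound $\mathbb EZ_i$. Let $z>0$ and $\xi=\sqrt{2z/k}$. By Lemma 2.1 with $u=k/n_0$ and $v=k$,

$$P(Y_i>\xi+\xi^2/6)\le4e^{-z}.$$

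Next put $r=(1+1/k)(1+\xi+\xi^2)$ and $u=rk/n_0$. Let $W(w)=n_0-1-V_i(1-w)$, the left-continuous counting function of the reflected uniforms. If $\rho_i>r$, there is a $w>u$ with $W(w)<n_0w/r$. Then

$$(n_0-1)w-W(w)>\frac wu\big(k(r-1)-1\big)=\frac wu(k+1)(\xi+\xi^2)\ge\frac wu\sqrt{2rkz}.$$

By (2.1) with $v=rk$, this has probability at most $2e^{-z}$.

Thus, with probability at least $1-6e^{-z}$,

$$Z_i\le(1+1/k)^2\Big(1+3\xi+\tfrac{10}3\xi^2+\tfrac73\xi^3+\tfrac13\xi^4\Big).$$

So $Z_i$ is stochastically smaller than the right-hand side with $z-\log6$ standard exponential. For this $z$ we have $\mathbb E\xi^2\le5.6/k$ and $\mathbb E\xi^4\le36/k^2$. By the Cauchy–Schwarz inequality and $k\ge100$, the polynomial has mean at most $1+9.4/\sqrt k$. Hence $\mathbb EZ_i\le1+10/\sqrt k$. □

**5. Nearly least favorable configurations and domination.** We now make the construction of Section 3 rigorous. Without (T3), a test might lower its FDP by rejecting false hypotheses with large $p$-values while passing over true ones. To prevent this, we spread the false hypotheses randomly over cells in which they cannot be told from true ones.

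PROPOSITION 5.1. *Let $\varphi\in\mathcal M_\alpha$, $x\in[0,1]^n$, $j\in\varphi(x)$ and $t=x_j$. Suppose that $N_x(t)\ge k$ and that, for some $M\in(0,n]$,*

$$(5.1)\qquad N_x(s)\le Ms+\frac{1-a}aM(s\vee t)\qquad\text{for all }s\in[0,1].$$

*Let $x'$ be $x$ with $x_j$ replaced by 0. Let $V$ count $m\le M$ i.i.d. uniforms, and put*

$$h=P\big(m-V(s)\le n-N_{x'}(s)\text{ for all }s\in[0,1]\big).$$

*Then*

$$(5.2)\qquad \frac\alpha a\ge\frac mMh-\sqrt a\,\delta_k-\frac{12\ell_k}{\sqrt{ak}} .$$

*If $\varphi$ satisfies (T3), then $12\ell_k$ may be replaced by 4.*

PROOF. Put $K=Mt/a$. Then $K\ge k$ by (5.1), and $mt\le aK$. Define

$$\beta=(\log k)^{-1/4},\qquad y_1=\sqrt{aK\log k},\qquad y_2=2\sqrt{\beta K\log k},$$

$$y=y_1+y_2+2,\qquad b=\frac{K+y}t-m,\qquad \omega(s)=1\vee s/t .$$

We have

$$(5.3)\qquad y/K\le\sqrt a\,\delta_k+2\ell_k/\sqrt k+2/k\le1,$$

and therefore $K/2+2\le bt\le2K$. Condition (5.1) implies

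$$(5.4)\qquad N_x(s)\le ms+b(s\vee t)-y\,\omega(s).$$

Taking $s=1$ shows that $b\ge n-m+1$.

*Step 1: the configuration.* There are $m$ true hypotheses, with i.i.d. uniform $p$-values counted by $V$. Of the false hypotheses, $L_0=(n-m)\wedge\lfloor bt\rfloor$ have $p$-value 0. The remaining ones, if any, are divided into groups of sizes

$$L_l=\lceil\beta K(1+\beta)^{l-1}\rceil,\qquad l=1,\dots,J,$$

except that the last group may be smaller. The $p$-values in group $l$ are uniform on the cell $C_l=(t_{l-1},t_l]$, where $t_0=t$ and $t_l=t_{l-1}+L_l/b$. If there are cells, then $t_J\le(n-m+1)/b\le1$. All $p$-values are independent. Let $X$ be the resulting vector, and let $A$ count its false hypotheses.

*Step 2: comparison with $x$.* Let $D$ be the event that $N_X\ge N_{x'}$ on $[0,1]$. Suppose that $D$ occurs and that $X_i\le t$. Then the ordered entries of $X$ without $X_i$ lie below those of $x$ without $x_j$. By (T1) and (T2), $i\in\varphi(X)$. Thus on $D$ all $p$-values in $[0,t]$ are rejected.

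For $s\in C_l$ we have

$$\omega(s)\ge1+\frac{L_1+\dots+L_{l-1}}{2K}\ge\frac{(1+\beta)^{l-1}}2,$$

and also $L_l\le2\beta K(1+\beta)^{l-1}$. By the Dvoretzky–Kiefer–Wolfowitz inequality [16], the counting function of group $l$ deviates from its mean by more than $d$ somewhere with probability at most $2\exp(-2d^2/L_l)$. Take $d=y_2(1+\beta)^{l-1}/2$. Outside an event of probability at most

$$2\sum_{l\ge1}\exp\{-(1+\beta)^{l-1}\log k\}\le4/k,$$

every $s$ then satisfies

$$(5.5)\qquad A(s)=n-m\qquad\text{or}\qquad A(s)\ge b(s\vee t)-1-y_2\,\omega(s).$$

By (2.1) with $u=t$, $v=aK$ and $z=(\log k)/2$, we have $V(s)\ge ms-y_1\omega(s)$ for all $s$, with probability at least $1-2/\sqrt k$.

Intersect these two events with the event defining $h$. In the first case of (5.5), that event gives $N_X(s)\ge N_{x'}(s)$. In the second case, (5.4) gives $N_X(s)\ge N_x(s)+1\ge N_{x'}(s)$. Hence

$$(5.6)\qquad P(D)\ge h-2/\sqrt k-4/k .$$

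*Step 3: the FDP on $D$.* Put $C_0=[0,t]$ and

$$\pi=\frac m{m+b}=\frac{am/M}{1+y/K}.$$

Let $V_l$ be the number of true hypotheses in $C_l$, and let $\nu_l=V_l+L_l$. Let $r_l$ be the number of rejections in $C_l$, and let $R$ be the total number of rejections.

Condition on the ordered $p$-values. They determine $D$ and all $V_l$, and by (T1) they determine the rejected values. For $l\ge1$, all densities are constant on $C_l$. So each point of $C_l$ belongs to a true hypothesis with conditional probability $V_l/\nu_l$. Points to the right of all cells belong to true hypotheses, and on $D$ all of $C_0$ is rejected. On $D$ the conditional mean of the FDP is therefore at least

$$\pi-\sum_{l\ge0}\frac{r_l}R\Big(\pi-\frac{V_l}{\nu_l}\Big)^+ .$$

Since $L_0\le bt$, we have $V_0/\nu_0\ge(V_0\wedge mt)/(K+y)$. The term $l=0$ is thus at most $(mt-V_0)^+/K$, whose mean is at most $\sqrt{a/k}$.

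If there are further cells, then $R\ge L_0\ge K/2$ on $D$. For $l\ge1$,

$$\nu_l\pi-V_l=(1-\pi)(mL_l/b-V_l),\qquad \mathbb EV_l=mL_l/b\le2aL_l .$$

As $r_l\le R\wedge\nu_l$, the $l$th term is at most $(\mathbb EV_l-V_l)^+/(L_l\vee K/2)$. We bound the mean of the numerator by $\sqrt{2aL_l}$ and treat the last cell separately. The means of these terms then sum to at most

$$\sqrt{2a}\,\Big[\sqrt{2/K}+\sum_{l\ge1}\big(\beta K(1+\beta)^{l-1}\big)^{-1/2}\Big]\le\sqrt{2a/k}\,\big(\sqrt2+4\beta^{-3/2}\big)\le8\ell_k\sqrt{a/k}.$$

Since $\varphi$ has level $\alpha$,

$$\alpha\ge\pi P(D)-(1+8\ell_k)\sqrt{a/k}.$$

Together with (5.3) and (5.6), this gives

$$\frac\alpha a\ge\frac mMh-\sqrt a\,\delta_k-\frac{2\ell_k+2.6}{\sqrt k}-\frac{1+8\ell_k}{\sqrt{ak}},$$

and (5.2) follows.

*Step 4: threshold tests.* Under (T3), set $y_2=0$. Give the false hypotheses fixed $p$-values with counting function $A(s)=(n-m)\wedge\lfloor b(s\vee t)\rfloor$. Then (5.5) always holds, so $P(D)\ge h-2/\sqrt k$. On $D$ the test has a threshold $s\ge t$, and its FDP is at least

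$$\frac{V(s)}{V(s)+bs}\ge\frac{m\wedge(V(s)/s)}{m+b}.$$

By (2.3), $\alpha\ge\pi P(D)-2\sqrt{a/k}$. The remainder in (5.2) becomes $2/k+2/\sqrt k+2/\sqrt{ak}\le4/\sqrt{ak}$. □

THEOREM 5.1 (Domination). *Let $100\le k<n$, $0<a\le1/2$ and*

$$(5.7)\qquad \alpha\le a\Big(1-(1+\sqrt a)\delta_k-\frac{13\ell_k}{\sqrt{ak}}\Big).$$

*Then $\varphi_a^E$ $k$-dominates every $\varphi\in\mathcal M_\alpha$. For tests satisfying (T3), $13\ell_k$ may be replaced by 6.*

PROOF. Let $x=p^{[k]}$ and suppose that $|\varphi(x)|\ge k$. Let $t=x_j$ be the largest rejected value, so that $N_x(t)\ge k$. If $t\le t^E(x)$, then $T(x)=t^E(x)$, and $\varphi(x)\subseteq\varphi_a^E(x)\subseteq\varphi^E_a(p)$.

Suppose instead that $t>t^E(x)$, and put $M=\hat m_k(x)$. For all $s$,

$$N_x(s)-Ms\le S_x(s\vee t)<(1-a)M(s\vee t)/a,$$

so (5.1) holds. Since $x$ has at least $k$ entries equal to 1, definition (3.1) gives

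$$n-N_{x'}(s)\ge\big(k\vee M(1-s)\big)-1\ge(k-1)\Big(1\vee\frac{M(1-s)}k\Big),\qquad s<1.$$

Choose $m=\lfloor M(1-\delta_k-(\log k)/(6k)-1/k)\rfloor$. Apply (2.2) to the reflected uniforms, with $u=k/M$, $v=k$ and $z=(\log k)/2$. Since $mu+\sqrt{2vz}+z/3\le k-1$, we get $h\ge1-2/\sqrt k$. Also $m/M\ge1-\delta_k-0.3/\sqrt k$. Hence

$$\frac mMh\ge1-\delta_k-\frac{2.3}{\sqrt k}>1-\delta_k-\frac{1.7}{\sqrt{ak}} .$$

Now Proposition 5.1 contradicts (5.7), in both versions. □

We can equally keep the level of the envelope test fixed and reduce that of the competitors. Write $\varphi^*=\varphi_a^E$ with $a=\alpha/(1+10/\sqrt k)$. As in [7], let $\bar\beta$ denote power, that is, the expected proportion of false hypotheses which are rejected.

COROLLARY 5.1. *Let $\alpha\le1/2$ and $100\le k<n$. Then $\varphi^*$ controls the FDR at level $\alpha$ under (I) and (D1). If*

$$\varepsilon=(1+\sqrt\alpha)\delta_k+23\ell_k/\sqrt{\alpha k}<1,$$

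*then $\varphi^*$ $k$-dominates every $\varphi\in\mathcal M_{(1-\varepsilon)\alpha}$. For such $\varphi$ and every joint distribution of the $p$-values with $n_0<n$,*

$$\bar\beta\big(p\mapsto\varphi(p^{[k]})\big)\le\bar\beta(\varphi^*)+\frac k{n-n_0}.$$

PROOF. Apply Theorems 4.1 and 5.1, noting that $\alpha/2\le a\le\alpha$. At every $p$, fewer than $k$ elements of $\varphi(p^{[k]})$ lie outside $\varphi^*(p)$. □

In the limit, the difference between the two levels disappears.

COROLLARY 5.2 (Example 3.1 continued). *Let $\alpha<1/2$, $k=k_n\to\infty$ and $k_n/n\to0$. Consider data vectors with $\sup_s|N_p(s)-nF(s)|=o(k_n)$ for some distribution function $F$. Then any tests $\varphi_n\in\mathcal M_\alpha$ satisfy*

$$\limsup_{n\to\infty}|\varphi_n(p^{[k]})|/n\le F(t_F).$$

*Suppose also that $F$ is continuous at $t_F$, and that the inequality in (3.2) is strict at points arbitrarily close to $t_F$. Then $|\varphi^*(p)|/n\to F(t_F)$.*

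PROOF. By (3.1), $\hat m/n\to\zeta_F$. Hence $S_p(t)/n$ converges uniformly to $\max_{s\le t}(F(s)-\zeta_Fs)$, which is nondecreasing and right-continuous in $t$. For any sequence $a_n\to\alpha$ it follows that $\limsup t^E\le t_F$. We may choose $a_n\to\alpha$ satisfying (5.7), and this gives the first assertion.

If the inequality in (3.2) is strict at $t$, then $F(t)>0$ and eventually $t^E\ge t$. Thus eventually $T=t^E\ge t$, and the second assertion follows. □

For i.i.d. $p$-values with distribution function $F$ and $k_n=\lceil n^{2/3}\rceil$, the condition on $N_p$ holds almost surely.

**6. Sharpness.** Let $\alpha^*(k,n)$ be the infimum of the levels of tests which $k$-dominate every member of $\mathcal M_\alpha$. The dominating tests need not be symmetric or monotone.

THEOREM 6.1 (The exact cost of domination). *Fix $\alpha\in(0,1/2)$. As $k\to\infty$, uniformly in $n\ge k^2$,*

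$$\alpha^*(k,n)=\alpha\big\{1+(1+\sqrt\alpha+o(1))\,\delta_k\big\}.$$

*The upper bound is attained by an envelope test, uniformly in $n>k$. The lower bound remains true if only tests satisfying (T3) have to be dominated.*

PROOF. Since $\ell_k/\sqrt k=o(\delta_k)$, the upper bound follows from Theorems 4.1 and 5.1. For the lower bound, write $\delta=\delta_k$, fix $0<\theta<\eta<1$, and put

$$a=\alpha\big(1+\theta(1+\sqrt\alpha)\delta\big).$$

*Step 1: a family of competitors.* Take an integer $K\in[k,k+2k^{0.9}]$ and a real $M\in[n/3,3n]$. Set $t=aK/M$ and $\lambda=1-k/M$. Let $\varphi_{K,M}$ reject all $p_i\le t$ if $N_p(t)\ge K$ and $n-N_p(\lambda)\le k$, and nothing otherwise. This test satisfies (T1)–(T3). We show that all these tests have level $\alpha$ when $k$ is large.

Consider $m\ge1$ true hypotheses, and fix the other $p$-values, of which $d$ lie in $[0,t]$. Put $\rho=m/M\le3$ and $\mu=mt=aK\rho$. Let $V'$ and $W'$ be the numbers of points in $[0,t]$ and $(\lambda,1]$ among $m-1$ uniforms. Then

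$$\mathrm{FDR}(\varphi_{K,M})\le mt\,\mathbb E\,\frac{\mathbf 1\{V'+d+1\ge K,\ W'\le k\}}{V'+d+1}.$$

A binomial law with success probability $q$ is within $q$ in total variation of the Poisson law with the same mean [1]. We apply this to $V'+W'$, for which $q=t+1-\lambda=O(1/k)$. It follows that $(V',W')$ is within $O(1/k)$ of a pair of independent Poisson variables with means $\mu$ and $k\rho$. Writing $\Pi_\nu$ for a Poisson variable with mean $\nu$, we get $\mathrm{FDR}\le af_1f_2+O(1/k)$, where

$$f_1=\rho\,P(\Pi_{k\rho}\le k),\qquad f_2=\mathbb E\,\frac{K\,\mathbf 1\{\Pi_\mu+d+1\ge K\}}{\Pi_\mu+d+1}\le1 .$$

Let $\nu$ be of exact order $k$. By the Berry–Esseen theorem, for either sign and large $k$,

$$(6.1)\qquad P\big(\pm(\Pi_\nu-\nu)>(\eta+o(1))\sqrt{\nu\log k}\,\big)=k^{-\eta^2/2+o(1)}\ge4\delta .$$

We have $f_1\le1-2\delta$ in each of the following three cases.

- For $\rho\le1-2\delta$, this is trivial.
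- For $\rho\ge1+\delta$, Chebyshev's inequality gives $f_1=o(1)$.
- For $1-\eta\delta\le\rho\le1+\delta$, apply (6.1) with $\nu=k(1-\eta\delta)$ to get $f_1\le(1+\delta)(1-4\delta)$.

In the remaining case, $f_1\le1-\eta\delta$ and $\mu=(\alpha+o(1))k$. Put $c=\mu+d+1-K$. If $c\le\eta\sqrt{\mu\log k}$, then $f_2\le1-4\delta$ by (6.1). Otherwise we use that $z\mapsto K/(K\vee z)$ has Lipschitz constant $1/K$, and obtain

$$f_2\le\frac K{K+c}+\frac{\sqrt\mu}K\le1-(\eta\sqrt\alpha+o(1))\delta .$$

In all cases $\mathrm{FDR}\le a\{1-(\eta(1+\sqrt\alpha)+o(1))\delta\}$, uniformly in $K,M,m,d$ and $n$. Since $\eta>\theta$, this is eventually below $\alpha$.

*Step 2: the cost of dominating them all.* Let $\psi$ $k$-dominate all $\varphi_{K,M}$. Consider the Dirac-uniform configuration with $d=\lceil(1-a)(k+k^{0.9})\rceil$ zeros and $n_0=n-d$ uniforms, the latter counted by $V$. Put $M=k/(1-p_{n-k:n})$ and

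$$\Delta=\Big|\frac{n_0}M-1\Big|\vee\sup_{\alpha k/(8n)\le s\le1}\Big|\frac{V(s)}{n_0s}-1\Big| .$$

The variable $1-p_{n-k:n}$ has the beta distribution with parameters $k+1$ and $n_0-k$. Together with (2.3), this gives $\mathbb E\Delta^2=O(1/k)$.

Suppose that $\Delta\le k^{-1/5}$ and that $k$ is large. Then $M\in[n/3,3n]$ and $M>an$. Let $t=\max\{s\in[0,1]:Ms\le aN_p(s)\}$ and $K=N_p(t)$. We have $t=aK/M\ge ad/M\ge\alpha k/(8n)$, and so

$$a(1-\Delta)^2\le\frac{K-d}K=\frac{aV(t)}{Mt}\le a(1+\Delta)^2 .$$

Hence $K=d/(1-a)+O(k^{4/5})$, which lies in $[k,k+2k^{0.9}]$.

For these values of $K$ and $M$, the set $\varphi_{K,M}(p^{[k]})$ consists of the $K$ hypotheses with $p_i\le t$. So $\psi$ rejects them. They include all false hypotheses, so the FDP of $\psi$ is at least $(K-d)/K\ge a(1-2\Delta)$. Therefore

$$\mathrm{FDR}(\psi)\ge a\big(1-P(\Delta>k^{-1/5})-2\,\mathbb E\Delta\big)=a\big(1-O(k^{-1/2})\big).$$

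As $k^{-1/2}=o(\delta)$ and $\theta<1$ was arbitrary, the theorem follows. □

The next two examples show that the relative cost no longer tends to zero if either restriction in the definition of $k$-domination is removed.

EXAMPLE 6.1 (Few rejections). Let $\alpha<1/2$. The LSU test belongs to $\mathcal M_\alpha$, and so does the Šidák test, which rejects all $p_i\le c_n=1-(1-\alpha)^{1/n}$. Let all hypotheses be true. By Simes' equality [20], an LSU test of level $\gamma$ then rejects something with probability $\gamma$.

Suppose that one $p$-value lies in $(\alpha/n,c_n]$, and that the LSU test of level $2\alpha$ applied to the others rejects nothing. Then the Šidák test rejects, but the LSU test of level $\alpha$ does not. This event has probability $(nc_n-\alpha)(1-2\alpha)$. A test containing both competitors thus has limiting FDR at least

$$\alpha+(1-2\alpha)\big(-\log(1-\alpha)-\alpha\big)>\alpha .$$

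Trimming $k\le n/2$ values does not change this limit.

EXAMPLE 6.2 (No trimming). Let $\alpha<1/e$. Reject everything if $p_{n:n}\le1-1/(e\alpha n)$, and nothing otherwise. With $\zeta=n_0/n$, the FDR is at most $\zeta e^{-\zeta/(e\alpha)}\le\alpha$. So this test belongs to $\mathcal M_\alpha$.

Under Dirac-uniform configurations with $n_0=\lfloor e\alpha n\rfloor$, it rejects with limiting probability $1/e$. By Corollary 5.2, the test $\varphi^*$ with $k_n=\lceil n^{2/3}\rceil$ rejects all false hypotheses and has limiting FDP $\alpha$. A test containing both has limiting FDR at least $(2-1/e)\alpha$.

Without trimming, the cost is nevertheless bounded by a constant factor.

THEOREM 6.2. *For each $\alpha\le1/20$ there is a $k$ such that, for every $n>k$, some test $\psi$ of level $20\alpha$ satisfies $\varphi(p)\subseteq\psi(p)$ for all $\varphi\in\mathcal M_\alpha$ and all $p$ with $|\varphi(p)|\ge k$.*

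PROOF. Let $a=5\alpha$, and let $M=\hat m_1(p)$ be given by (3.1) with 1 in place of $k$. Let $\psi$ have the threshold $\max\{t\in[0,1]:(1-a)Mt\le aN_p(t)\}$.

Suppose that $|\varphi(p)|\ge k$ and $\varphi(p)\not\subseteq\psi(p)$. Then (5.1) holds for $x=p$, with $t$ the largest rejected value, and so $M\ge ak$. The $l$th largest entry of $x'$ is at least $p_{n-l:n}\ge1-l/M$. Simes' equality for the reflected uniforms gives $h\ge1-m/M$. With $m=\lfloor M/2\rfloor$, inequality (5.2) reads $1/5\ge1/4-o(1)$ as $k\to\infty$. This is false for large $k$.

To bound the FDR, let $\Gamma_l$ be the partial sums of i.i.d. standard exponential variables. The ordered values of $n_0-1$ reflected uniforms may be written as $\Gamma_l/\Gamma_{n_0}$, $l<n_0$. These ratios are independent of $\Gamma_{n_0}$, which has mean $n_0$. We bound $1/M$ using only the true hypotheses other than the $i$th, and apply Lemma 2.2 as in Theorem 4.1. This gives

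$$\mathrm{FDR}(\psi)\le\frac a{1-a}\,\mathbb E\sup_{l\ge1}\frac{\Gamma_{l+1}}l\le\frac a{1-a}(1+\mathbb EG),\qquad G=\sup_{l\ge1}\frac{\Gamma_l}l .$$

Let $q=P(G>z)$. The maximal inequality for the reverse martingale $\Gamma_l/l$ gives

$$zq\le\mathbb E[\Gamma_1\mathbf 1_{\{G>z\}}]\le q\big(1+\log(1/q)\big).$$

Hence $q\le e^{1-z}$ and $\mathbb EG\le2$. Thus $\mathrm{FDR}(\psi)\le15\alpha/(1-5\alpha)\le20\alpha$. □

**7. Concluding remarks.** Once many hypotheses are rejected, a symmetric monotone test can gain substantially over the envelope test only by relying on the exact values of the few largest $p$-values, as in Example 6.2. In the limit, the AORC reaches the envelope under Dirac-uniform configurations. The min-Storey threshold reaches it for concave distributions, while other distributions may require the enlargement from $t^L$ to $t^E$.

Our constants are explicit but crude, and (5.7) is informative only when $\alpha k$ is large. The proof of Theorem 4.1 bounds the FDR by $a\,\mathbb EZ_i$. This expectation involves only uniform variables and could be evaluated numerically in place of $1+10/\sqrt k$. We have not determined the best factor in Theorem 6.2.

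A test which controls the FDR in a larger model, for instance under positive dependence, also has level $\alpha$ in our sense. If it is symmetric and monotone, Theorem 5.1 applies to it. FDR control for the envelope test itself has been proved only under (I).

Weighted tests and nonmonotone tests, such as the interval version of the min-Storey test in [9], are not covered. Finally, it was proposed in [7] to let the FDR bound depend on the proportion of true hypotheses. In that setting several values of $m$ may be binding at once in the construction of Section 3, and we leave the corresponding envelope open.
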